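# Lower Bounds for Quadrature Estimators with Positivity Constraints: Radial Kernels and Scattered Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of a nonnegative function can be made smooth and nonnegative, at no cost in its rate, by convolving its positive part with a nonnegative kernel. Dechevsky, MacGibbon and Penev (1998) discretized this convolution on the line, with the number of nodes under the kernel growing like a power of the sample size $N$. We ask how few nodes suffice on $\mathbb R^d$, $d\ge2$, when the kernel is radial and compactly supported, the weights are nonnegative and the bandwidth is polynomially small. For $d\ge3$ and evenly spread nodes, which need have no lattice structure, every polynomial rate requires at least $c(\log N)^{d/2}$ nodes. A randomly shifted grid with an $N$-dependent kernel attains this order and preserves $L_p$-rates, $p<\infty$. Up to powers of $\log\log N$, the same lower bound holds for evenly spread nodes in the plane, and for nodes of bounded period when $d$ is even or the nodes form a product set. For arbitrary nodes we obtain the exponent $(d-1)/2$, again up to a power of $\log\log N$.

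## 0 Introduction

Rate-optimal estimators of a density or a nonnegative regression function $h$ often take negative values. Dechevsky, MacGibbon and Penev [DMP] correct such an estimator $\hat h$ by convolving $\hat h_+=\max\{\hat h,0\}$ with a nonnegative $C^r$ kernel and replacing the integral by a quadrature formula with nonnegative weights. One value of the corrected estimator costs as many values of $\hat h$ as there are nodes under the kernel. We call this number the *overlap*.

For $d=1$, the overlap in [DMP, (3.62), (3.63)] is $O(N^{2r/(2r+1)})$, or $O(N^{2/(2r+1)})$ once the non-smooth points of $\hat h_+$ have been located. Section 8 of that paper proposes a multivariate version, with integration over a ball or a cube, and expects a steep rise in cost. The aim of the present paper is to find how far the overlap can be reduced for the ball, that is, for radial kernels.

The difficulty is already present in reproducing constants. How many translates of a radial bump must overlap if a nonnegative combination of them is to equal $1$ within an error $\eta$? Truncated Gaussians on a grid, as in the approximate approximations of Maz'ya and Schmidt [MS], use about $(\log 1/\eta)^d$. Constructions on scattered nodes are given in [LMS]. On a lattice, $\eta=0$ is impossible for $d\ge2$ (Wu [W]). The same obstruction, with quantitative limits on decay at infinity, is known from the Steinhaus tiling problem (Beck [B], Kolountzakis [K], Kolountzakis and Wolff [KW]). These lower bounds rest on the dual lattice, which prescribes zeros of the Fourier transform of the kernel. They leave open whether other nodes and weights could do much better, and we know of no earlier quantitative lower bound that allows both to be free.

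Our main result, Theorem 3.1, is such a bound. For example, if $d\ge3$, the kernel has radius $1$ and the nodes are $\delta$-separated, then
$$\eta\ge\exp(-C\delta^{-2})$$
for all nonnegative radial kernels and all nonnegative weights. The cubic grid attains this bound, apart from the value of $C$. Thus no separated configuration improves on the grid in order. The theorem also covers nodes with no separation, but there it leaves a gap of $1/2$ in the exponent of the overlap.

The proof shows that the spectrum of an accurate formula must concentrate near few spheres, and then rules this out by a second-moment estimate. That estimate is in the spirit of Mattila's integral [Ma], and uses Wiener's principle for sums with nonnegative coefficients (see [Mo, Ch. 7]). Related questions about distances in well-spaced sets are studied in [IR] and [GSW], and solutions of the Falconer and Erdős distance conjectures appear in the preprints [O1], [O2]. We need an estimate for a weighted spectrum, and we prove it directly without using these works.

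Section 1 collects notation and Section 2 defines the estimators. The main results are in Section 3 and their statistical consequences in Section 4. Section 5 discusses the choice of a formula. The proofs are in Section 6, and Section 7 lists what remains open.

## 1 Preliminaries

Unless stated otherwise, $d\ge2$, and $c,C$ are positive constants depending only on $d$. Numbered constants keep their values.

$B_T$ is the closed ball of radius $T$ about the origin.

$\mathcal Fg(\xi)=\int e^{-2\pi ix\cdot\xi}g(x)\,dx$, and similarly for measures.

$\omega_k(h;t)_p$ is the integral modulus of smoothness of order $k$ in $L_p(\mathbb R^d)$.

We use three standard facts. The Fourier transform of a ball is given by a Bessel function. It has real zeros, and
$$|\mathcal F\mathbf 1_{B_T}(\xi)|\le CT^d(1+T|\xi|)^{-(d+1)/2}.\tag{1.1}$$

For $h\in L_p$, $1\le p<\infty$, and $\varepsilon>0$, there is a smooth $g\in W_p^2$ with
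$$\|h-g\|_p+\varepsilon^2\|\nabla^2g\|_p\le C(d,p)\,\omega_2(h;\varepsilon)_p\tag{1.2}$$
(see [JS]).

By the prime number theorem for progressions [D],
$$\sum_{q\le y,\ q\equiv1\ (\mathrm{mod}\ 4),\ q\text{ prime}}\log q\ \ge\ cy,\qquad y\ge5.\tag{1.3}$$

## 2 Quadrature estimators

Lengths in a quadrature formula are measured in units of the bandwidth.

**Definition 2.1.** A *kernel* is a bounded Borel function $\Phi\ge0$ that vanishes outside $B_1$ and has integral $1$. A *formula* is a measure $\mu$ with masses $A_k\ge0$ at the points of a nonempty set of *nodes* $t_k$, whose *overlap*
$$m=\sup_x\#\{k:|x-t_k|\le1\}$$
is finite. The *quadrature estimator* with bandwidth $\varepsilon$ is
$$\hat h_{+,\varepsilon,\mu}(x)=\sum_kA_k\,\Phi(x/\varepsilon-t_k)\,\hat h_+(\varepsilon t_k).\tag{2.1}$$

For $d=1$ this is the estimator (3.17) of [DMP]. Our lower bounds apply more generally to
$$\tilde h(x)=\sum_kc_k\,\Phi(x/\varepsilon-t_k),\qquad c_k\ge0,\tag{2.2}$$
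however the coefficients are obtained.

**Definition 2.2.** The pair $(\Phi,\mu)$ is *$T$-accurate* if
$$\int_{B_T}|\Phi*\mu-1|\,dx\le1.$$

A uniform error $\eta$ gives $T$-accuracy with $|B_T|=1/\eta$. So $\log T$ plays the role of $\log(1/\eta)$.

**Definition 2.3.** The nodes are *evenly spread*, with constant $n_0$, if every ball of radius $m^{-1/d}$ contains at most $n_0$ of them. They have *period* $P\ge1$ if the node set is invariant under $P\mathbb Z^d$. Neither condition restricts the weights.

**Example 2.1.** (A) Quasi-uniform scattered nodes are evenly spread. So are the nodes of a composite formula with boundedly many nodes per cell on a quasi-uniform mesh, structured or not.

(B) Repeat an arbitrary rule on every cell of a cubic mesh of step at most $1$. The nodes then have a period $P\le2$, however many there are in a cell and however they cluster.

## 3 Main results

**Theorem 3.1.** *Let $\Phi$ be a radial kernel and let $(\Phi,\mu)$ be $T$-accurate. Suppose that $0<\delta\le1$ and that every ball of radius $\delta$ contains at most $n$ nodes. Then*
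$$\log T\le C\,\delta^{-2}\,n^{2/(d-1)}\,\Lambda\log\Lambda,\tag{3.1}$$
*where $\Lambda=\log(8n)$ if $d\ge3$, and $\Lambda=\log(8n/\delta)$ if $d=2$.*

**Remark 3.1.** For evenly spread nodes and $d\ge3$, the choice $\delta=m^{-1/d}$ gives
$$m\ge c(d,n_0)\,(\log T)^{d/2}.\tag{3.2}$$
The choice $\delta=1$, $n=m$ is always allowed. It gives, for arbitrary nodes,
$$\log T\le Cm^{2/(d-1)}\log^2(8m).\tag{3.3}$$

For many periodic node sets, the exponent in (3.2) survives arbitrary clustering.

**Theorem 3.2.** *Let $\Phi$ be a radial kernel, let $(\Phi,\mu)$ be $T$-accurate, and let the nodes have period $P$. Assume that $d$ is even, or that the node set is a Cartesian product of $d$ subsets of $\mathbb R$. Then*
$$\log T\le Cm^{2/d}\log^2(2mP).\tag{3.4}$$

The next theorem shows that (3.2) is sharp.

**Theorem 3.3.** *For $r\in\mathbb N$ and $0<\eta\le1/2$, there are a radial kernel $\Phi\in C^r$ and a step $\delta$, with $c\,(r+\log(1/\eta))^{-1/2}\le\delta\le1$, such that for all $x$*
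$$\Big|\delta^d\sum_{k\in\mathbb Z^d}\Phi(x-\delta k)-1\Big|\le\eta,\qquad\Big|\delta^d\sum_{k\in\mathbb Z^d}(x-\delta k)\Phi(x-\delta k)\Big|\le\eta.\tag{3.5}$$

To turn this into a risk bound we shift the grid at random, a device of Cranley and Patterson [CP]. No regularity of $\hat h$ is then needed.

**Theorem 3.4.** *Let a kernel $\Phi$, radial or not, satisfy (3.5) with $0\le\eta\le1/2$. Let $\mu$ have weights $\delta^d$ and nodes $\delta(k+U)$, $k\in\mathbb Z^d$, where $U$ is uniform on $[0,1]^d$ and independent of the data. Let $1\le\gamma\le p<\infty$ and $0\le h\in L_p$. Then, for every jointly measurable estimator $\hat h$ and every $\varepsilon>0$,*
$$\big(\mathbf E\|\hat h_{+,\varepsilon,\mu}-h\|_p^\gamma\big)^{1/\gamma}\le2\big(\mathbf E\|\hat h-h\|_p^\gamma\big)^{1/\gamma}+C(d,p)\big(\omega_2(h;\varepsilon)_p+\eta\|h\|_p\big).\tag{3.6}$$

## 4 Applications

**Corollary 4.1.** *Let $1\le\gamma\le p<\infty$, let $\mathcal W$ be a bounded set of nonnegative functions in $L_p$, and let $\alpha_N\ge1/N$. Assume that, uniformly in $h\in\mathcal W$,*
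$$(\mathbf E\|\hat h-h\|_p^\gamma)^{1/\gamma}=O(\alpha_N),\qquad\omega_2(h;\varepsilon_N)_p=O(\alpha_N).$$
*Fix $r$, and take $\Phi$ and $\mu$ from Theorems 3.3 and 3.4 with $\eta=1/N$. Then, for every $\varepsilon\le\varepsilon_N$, the estimator $\hat h_{+,\varepsilon,\mu}$ is nonnegative, belongs to $C^r$, and has risk $O(\alpha_N)$ on $\mathcal W$. Its nodes are evenly spread and its overlap is $O((\log N)^{d/2})$.*

Up to constants, the condition on $\varepsilon_N$ is the one imposed on the exact convolution in [DMP, Theorem 3.A]. The kernel and the step $\delta$ depend on $N$ but not on $\mathcal W$.

The converse holds at each individual function.

**Corollary 4.2.** *Let $1\le p\le\infty$, and let $0\le h\in L_p$ be nonzero, with $\omega_1(h;t)_p=O(t^s)$ for some $s>0$. Let $\tilde h_N$ have the form (2.2), with a radial kernel and $\varepsilon\le N^{-\beta}$, $\beta>0$. The kernel, bandwidth, nodes and coefficients may all depend on $N$ and on the data. Assume that*
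$$\mathbf E\|\tilde h_N-h\|_p=O(N^{-\alpha})\quad\text{for some }\alpha>0.$$
*Put $L_N=\log N/(\log\log N)^2$. Then, with probability tending to one:*

*(A) if $d\ge3$ and the nodes are evenly spread with a fixed constant $n_0$, then $m\ge c(\log N)^{d/2}$;*

*(B) if $d=2$ and the nodes are evenly spread with a fixed constant $n_0$, then $m\ge cL_N$;*

*(C) if the nodes are as in Theorem 3.2, with $P\le P_0$ fixed, then $m\ge cL_N^{d/2}$;*

*(D) for arbitrary nodes, $m\ge cL_N^{(d-1)/2}$.*

*Here $c$ depends only on $d,\alpha,\beta,s$ and on $n_0$ or $P_0$.*

**Remark 4.1.** The smoothness hypothesis holds for every compactly supported $h\in B^\sigma_{p'q}$ with $p'\ge1$ and $\sigma>d(1/p'-1/p)_+$, by the embedding theorems [T]. Hence, for these Besov classes and $d\ge3$, the least overlap that preserves a polynomial minimax rate has exact order $(\log N)^{d/2}$. This statement refers to radial kernels, evenly spread nodes, polynomially small bandwidths and the risks of Corollary 4.1.

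## 5 Numerical methods

Section 5 of [DMP] compares Newton–Cotes, Gaussian and Romberg formulae. On a uniform mesh, their tensor products all fall under Corollary 4.2(C), even when their order grows with $N$. With a radial kernel, none of them can improve on the overlap in Corollary 4.1 by more than a power of $\log\log N$. At fixed order and for $d\ge3$, none can improve on it by more than a constant factor.

The saving comes from the kernel, which is explicit. Let $z$ be the radius of the smallest sphere on which $\mathcal F\mathbf 1_{B_1}$ vanishes. Let $\chi_j$ be the uniform probability density on $B_{z/\sqrt j}$. For an integer $K$ of order $r+\log(1/\eta)$, put
$$\Psi=\chi_1*\dots*\chi_K,\qquad\delta=\frac1{4z\sqrt K},\qquad\Phi(x)=\delta^{-d}(\Psi*\Psi)(x/\delta).\tag{5.1}$$
The $j$-th factor removes all lattice frequencies of length $\sqrt j$. Placing a zero on the first such sphere is familiar in tomography [ML]. Accumulating zeros by convolution is the standard construction of functions that tile with several lattices [KW], [KP].

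The cube behaves differently. A suitably scaled tensor product of centred B-splines of order $r+2$ belongs to $C^r$ and satisfies (3.5) with $\eta=0$. Theorem 3.4, whose proof is valid for $d=1$ too, then applies with at most $(r+2)^d$ nonzero terms in (2.1). So the growth in Corollary 4.2 is the cost of radial symmetry.

## 6 Proofs

For a radial kernel we write $\mathcal F\Phi(\xi)=F(|\xi|)$. The first lemma is a classical minimum-modulus estimate.

**Lemma 6.1.** *For $\rho\ge1$ there are real numbers $u_1,\dots,u_K$, with $K\le18\rho$, such that*
$$|F(\sqrt u)|\ge e^{-18\rho}\prod_{j=1}^K\frac{|u-u_j|}{4\rho^2},\qquad0\le u\le\rho^2.\tag{6.1}$$
*Moreover, there is $C_1\ge1$ such that, for $0<\kappa\le1/2$,*
$$|F(\sqrt u)|\ge\exp\big(-C_1\rho\log(1/\kappa)\big)\tag{6.2}$$
*on $[0,\rho^2]$, outside at most $18\rho$ intervals of total length at most $\kappa\rho^2$.*

*Proof.* The function $F(\zeta)=\int\Phi(x)\cos(2\pi\zeta x_1)\,dx$ is even and entire, with $F(0)=1$ and $|F(\zeta)|\le e^{2\pi|\zeta|}$. By Hadamard's theorem, $F(\zeta)=\prod_j(1-\zeta^2/\zeta_j^2)$. Jensen's formula on the disc of radius $et$ gives $\#\{j:|\zeta_j|\le t\}\le9t$. Hence $\sum_{|\zeta_j|>2\rho}|\zeta_j|^{-2}\le9/\rho$.

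Let $\zeta^2=u\in[0,\rho^2]$. A factor with $|\zeta_j|>2\rho$ has modulus at least $\exp(-2\rho^2/|\zeta_j|^2)$. Any other factor has modulus at least $|u-u_j|/(4\rho^2)$, where $u_j=|\zeta_j|^2$. This proves (6.1).

Let $Z$ be the set of real $u$ with $\prod_j|u-u_j|<(\kappa\rho^2/2e)^K$. It consists of at most $K$ intervals. If it is nonempty, the mean of $\log|u-u_j|$ over $Z$ is at least $\log(|Z|/2e)$, the value for an interval centred at $u_j$. Summing over $j$ gives $|Z|\le\kappa\rho^2$. Outside $Z$, the right side of (6.1) is at least $e^{-18\rho}(\kappa/8e)^{18\rho}$. □

**Lemma 6.2.** *There is $T_0=T_0(d)$ with the following property. If $(\Phi,\mu)$ is $T$-accurate, $T\ge T_0$, and $\mu_T$ is the restriction of $\mu$ to $B_{T-1}$, then $\mu_T(\mathbb R^d)\ge cT^d$ and*
$$|F(|\xi|)\,\mathcal F\mu_T(\xi)|\le CT^{d-1}(1+|\xi|^{-1}),\tag{6.3}$$
$$\int_{1\le|\xi|\le\sqrt T}|F(|\xi|)\,\mathcal F\mu_T(\xi)|^2\,d\xi\le CT^{d-1}.\tag{6.4}$$

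*Proof.* The function $\Phi*\mu_T$ equals $\Phi*\mu$ on $B_{T-2}$, lies between $0$ and $\Phi*\mu$ everywhere, and vanishes outside $B_T$. Therefore
$$\Phi*\mu_T=\mathbf 1_{B_T}+g_1+g_2,\qquad\|g_1\|_1\le1,\qquad|g_2|\le\mathbf 1_{B_T\setminus B_{T-2}}.$$
Integration gives the bound on the mass. Taking Fourier transforms and using (1.1) gives (6.3). For (6.4), use (1.1) on the first term, $|\mathcal Fg_1|\le1$ and $T^{d/2}\le T^{d-1}$ on the second, and Plancherel's theorem on the third. □

For the third lemma, let $x_k\in\mathbb R^d$ be finitely many points with weights $A_k\ge0$, and let $S=\sum A_k^2>0$. Define two nonnegative measures on $[0,\infty)$:

- $\nu$ is the image of $S^{-1}|\sum_kA_ke^{-2\pi ix_k\cdot\xi}|^2\,d\xi$ under $\xi\mapsto|\xi|^2$;
- $\nu^*$ puts mass $A_jA_k/S$ at $|x_j-x_k|^2$, for each ordered pair $(j,k)$.

For $\tau=v+iy$ with $y>0$, put
$$\theta(\tau)=\int e^{\pi i\tau u}\,d\nu(u),\qquad\theta^*(\tau)=\int e^{\pi i\tau u}\,d\nu^*(u).$$
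The Fourier transform of the Gaussian gives
$$\theta(\tau)=(-i\tau)^{-d/2}\,\theta^*(-1/\tau).\tag{6.5}$$
Let $V(y)=\theta^*(iy)$ and $W(y)=y^{(d-1)/2}V(y)^2$. Both $V(y)$ and $\theta(iy)$ are nonincreasing, and the terms $j=k$ show that $V\ge1$. By (6.5),
$$\theta(i/y)=y^{d/2}V(y),\qquad\max\{\theta(iy),V(y)\}\le V(1)\max\{1,y^{-d/2}\}.\tag{6.6}$$
Finally, for $a,b>0$, define
$$J(a,b)=\frac1{\sqrt{ab}}\iint_{y>0}y^{d/2}|\theta(\tau)|^2\exp\Big(-\frac1{ay}-\frac{|\tau|^2}{by}\Big)\frac{dv\,dy}{y^2}.$$
By (6.6) and dominated convergence, $J$ is finite and continuously differentiable.

**Lemma 6.3.** *Let $a,b\ge1$. Put $\ell(b)=1$ if $d\ge3$, and $\ell(b)=1+\log b$ if $d=2$. Then*
$$\partial_aJ(a,b)\le\frac{J(a,b)}{a^2}+\frac{\sqrt\pi}{a^2\sqrt b}\int_1^\infty W(y)e^{-y/a}\,dy,\tag{6.7}$$
$$J(b,b)\le C\,V(1)^2\,b^{d/2-1}\ell(b).\tag{6.8}$$
*If a Borel set $Z$ is covered by $H$ disjoint intervals of length $\sqrt{a/b}$, then*
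$$J(a,b)\ge\frac c{a^{d/2}H}\Big(\int_Ze^{-\pi u/a}\,d\nu(u)\Big)^2.\tag{6.9}$$

*Proof.* For $X>0$ let
$$I(y,X)=\frac1X\int e^{-v^2/X^2}|\theta(v+iy)|^2\,dv=\sqrt\pi\iint e^{-\pi^2X^2(u-u')^2/4}\,e^{-\pi y(u+u')}\,d\nu(u)\,d\nu(u').$$
Since $\nu\ge0$, this is nonincreasing in $X$ and in $y$, and it is at most $\sqrt\pi\,\theta(iy)^2$. The function $I^*$ defined from $\theta^*$ has the same properties, with bound $\sqrt\pi\,V(y)^2$.

The map $\tau\mapsto-1/\tau$ preserves $dv\,dy/y^2$ and interchanges $1/y$ with $|\tau|^2/y$. By (6.5), it takes $y^{d/2}|\theta|^2$ to $y^{d/2}|\theta^*|^2$. Integrating in $v$, before and after this substitution, we obtain
$$\begin{aligned}J(a,b)&=a^{-1/2}\int_0^\infty y^{(d-3)/2}e^{-1/(ay)-y/b}\,I(y,\sqrt{by})\,dy\\&=b^{-1/2}\int_0^\infty y^{(d-3)/2}e^{-1/(by)-y/a}\,I^*(y,\sqrt{ay})\,dy.\end{aligned}\tag{6.10}$$

In the second line, $I^*(y,\sqrt{ay})$ is nonincreasing in $a$. So $\partial_aJ$ is at most the same expression with the extra factor $y/a^2$ in the integrand. The range $y\le1$ contributes at most $J/a^2$. On $y\ge1$ use $I^*\le\sqrt\pi\,V^2$. This proves (6.7).

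The first line gives the symmetric bound for $\partial_bJ$, with $\theta(iy)$ in place of $V(y)$. Both functions are at most $V(1)$ for $y\ge1$. Hence $j(b)=J(b,b)$ satisfies
$$j'(b)\le2b^{-2}j(b)+CV(1)^2b^{d/2-2}.$$
Also $j(1)\le CV(1)^2$, by (6.6) and (6.10). Multiplying by $e^{2/b}$ and integrating gives (6.8).

For (6.9), keep only the range $1/(2a)\le y\le1/a$ in the first line of (6.10). By monotonicity,
$$J(a,b)\ge ca^{-d/2}I\big(1/a,\sqrt{b/a}\big).$$
In the double integral for $I$, keep only pairs $u,u'$ that lie in the same covering interval. The Gaussian factor is then at least $e^{-\pi^2/4}$, and the Cauchy–Schwarz inequality gives (6.9). □

**Proof of Theorem 3.1.** Put $R=1/\delta$. We may assume that $T\ge T_0$ and that $T/n^2$ exceeds a large constant, since otherwise (3.1) is trivial.

*Step 1: rescaling.* Apply the construction above to the weights of $\mu_T$ and the points $x_k=Rt_k$. Each unit ball contains at most $n$ of these points. Using $2A_jA_k\le A_j^2+A_k^2$, we get
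$$V(1)\le\max_j\sum_ke^{-\pi|x_j-x_k|^2}\le Cn.\tag{6.11}$$
There are at most $Cn(RT)^d$ points, with total weight at least $cT^d$. Hence $S\ge cT^d/(nR^d)$. After a change of variables, (6.4) gives
$$\int_{1\le R\sqrt u\le\sqrt T}F(R\sqrt u)^2\,d\nu(u)\le\frac{CT^{d-1}}{SR^d}\le\frac{Cn}T.\tag{6.12}$$

Let $Q\ge1$ and $0<\kappa\le1/2$ be parameters, to be chosen in Step 4. No constant in Steps 2 and 3 depends on them. Put $b=R^2/\kappa^2\ge4$, and suppose that
$$\log T\ge4C_1\sqrt d\,R^2Q\,\kappa^{-1}\log(1/\kappa).\tag{6.13}$$

*Step 2: the spectrum is concentrated.* We claim that
$$W(a)\le CR\,J(a,b),\qquad b\le a\le Q^2b.\tag{6.14}$$

Apply Lemma 6.1 with $\rho=R\sqrt{da}$. By (6.13), the right side of (6.2) is at least $T^{-1/4}$, and $\rho\le\log T\le\sqrt T$. Thus $|F(R\sqrt u)|\ge T^{-1/4}$ on $[0,da]$, outside at most $18\rho$ intervals of total length at most $\kappa da$. Let $Z$ be the union of these intervals and $[0,R^{-2}]$. By (6.12),
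$$\nu([0,da]\setminus Z)\le CnT^{-1/2}\le\tfrac14.$$

The measure $e^{-\pi u/a}d\nu$ has total mass $a^{d/2}V(a)\ge1$. Its mass on $u>da$ is at most
$$e^{-\pi d/2}\,\theta\big(i/(2a)\big)=(2e^{-\pi})^{d/2}a^{d/2}V(2a)\le\tfrac14a^{d/2}V(a).$$
So its mass on $Z$ is at least $\frac12a^{d/2}V(a)$.

Partition the line into intervals of length $\sqrt{a/b}$. The number of them that meet $Z$ is at most
$$2(18\rho+1)+(\kappa da+R^{-2})\sqrt{b/a}\le CR\sqrt a.$$
Now (6.9) gives (6.14).

*Step 3: $J$ grows slowly.* Let $J_0=\max\{J(a,b):b\le a\le Q^2b\}$, and let $a$ be in this range. We bound $W$ on three intervals:

- on $[1,b]$, $W(y)\le Cn^2b^{(d-1)/2}$, by (6.11);
- on $[b,a]$, $W(y)\le CRJ_0$, by (6.14);
- on $[a,\infty)$, $W(y)\le(y/a)^{(d-1)/2}W(a)\le C(y/a)^{(d-1)/2}RJ_0$.

Insert these bounds in (6.7). Since $R/\sqrt b=\kappa$,
$$\partial_aJ(a,b)\le\frac{J_0}{a^2}+\frac{Cn^2b^{d/2}}{a^2}+\frac{C_2\kappa J_0}a.$$
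Integrating from $b$, and using (6.8) and $b\ge4$, we obtain
$$J_0\le Cn^2b^{d/2-1}\ell(b)+\big(\tfrac14+2C_2\kappa\log Q\big)J_0.$$
Assume that
$$8C_2\kappa\log Q\le1.\tag{6.15}$$
Then $J_0\le Cn^2b^{d/2-1}\ell(b)$. On the other hand, $V\ge1$ and (6.14) give $(Q^2b)^{(d-1)/2}\le CRJ_0$. Therefore, with some $C_3\ge1$,
$$Q^{d-1}\le C_3\,n^2\,\kappa\,\ell(b).\tag{6.16}$$

*Step 4: choice of parameters.* Take $Q=(5C_3n^2)^{1/(d-1)}$ and $\kappa=c_0/\Lambda$. Since $\log Q\le C\Lambda$, a small $c_0=c_0(d)\le1$ ensures (6.15). Also $\kappa\le1/2$, because $\Lambda>2$.

We have $\kappa\ell(b)\le4$. This is clear for $d\ge3$, and for $d=2$,
$$\kappa\ell(b)=\kappa\big(1+2\log R+2\log(1/\kappa)\big)\le\tfrac12+2+\tfrac2e.$$
So (6.16) is false for this $Q$. Hence (6.13) fails, which proves (3.1). □

**Proof of Theorem 3.2.** We use the usual rank argument for cubature formulae, on a set of frequencies whose differences avoid the small values of $F$. We may assume $T\ge T_0$.

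There are at most $CP^dm$ nodes modulo $P\mathbb Z^d$. We can choose an even number $2l$ of coordinates in which the nodes have at most $C(P^dm)^{2l/d}$ distinct projections modulo $P$. If $d$ is even, take all coordinates. For a product set, take the two factors with the fewest points per period. Thus the number of projections is less than $M^{2l}$ for some integer $M\le CPm^{1/d}$.

Let $\rho=C_4m^{2/d}\log(2mP)$ with $C_4$ large, and take $u_1,\dots,u_K$ from Lemma 6.1. Let $D$ be the set of integers in $[1,P^2\rho^2]$ at distance less than $1/2$ from some $P^2u_i$. Then $\#D\le18\rho$. For every other integer $j\in[1,P^2\rho^2]$, (6.1) gives
$$|F(\sqrt j/P)|\ge\exp\big(-C\rho\log(2P\rho)\big).\tag{6.17}$$

The product of the elements of $D$ is at most $(P\rho)^{36\rho}$. By (1.3), some prime $q\equiv1\pmod4$ with $q\le C\rho\log(2P\rho)$ divides none of them. Write $q=q_1^2+q_2^2$ with integers $q_1,q_2$. Let $G$ be the block-diagonal matrix with $l$ blocks $\begin{pmatrix}q_1&-q_2\\q_2&q_1\end{pmatrix}$.

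For $k\in\{1,\dots,M\}^{2l}$, let $\xi_k$ equal $Gk/P$ in the chosen coordinates and $0$ in the others. For $k\ne k'$,
$$P^2|\xi_k-\xi_{k'}|^2=q|k-k'|^2\le CP^2m^{2/d}\rho\log(2P\rho)\le P^2\rho^2,$$
provided that $C_4$ is large enough. This integer is a positive multiple of $q$, so (6.17) applies to it.

The matrix $\big(\mathcal F\mu_T(\xi_k-\xi_{k'})\big)_{k,k'}$ is a sum of matrices of rank at most one, one for each projected node modulo $P$. Its order $M^{2l}$ exceeds their number, so it is singular and cannot be strictly diagonally dominant. Its diagonal entries are at least $cT^d$. Hence some off-diagonal entry has modulus at least $cM^{-d}T^d$.

Apply (6.3) and (6.17) at the corresponding frequency, whose length is at least $1/P$. This gives
$$T\le CPM^d\exp\big(C\rho\log(2P\rho)\big),$$
and (3.4) follows. □

**Proof of Theorem 3.3.** Take (5.1) with $K>r+d$. Since $\sum_{j\le K}j^{-1/2}\le2\sqrt K$, the function $\Psi$ is supported in $B_{1/(2\delta)}$. So $\Phi$ is a radial kernel. By (1.1), $\mathcal F\Phi(\xi)=O(|\xi|^{-2K})$, and hence $\Phi\in C^r$. Also $\delta\le1$, because $z>1/4$.

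Write $\mathcal F\mathbf 1_{B_1}(\xi)=|B_1|f(|\xi|)$. Then $|f(t)|\le C/t$ and $\vartheta:=\sup_{t\ge z}|f(t)|<1$. We have
$$\mathcal F\Psi(k)=\prod_{j\le K}f\big(z|k|/\sqrt j\big).$$
This vanishes for $k\in\mathbb Z^d$ with $1\le|k|^2\le K$. For $|k|^2>K$ all the arguments exceed $z$, so $|\mathcal F\Psi(k)|\le C\vartheta^K(\sqrt K/|k|)^{d+1}$. Thus
$$\Sigma:=\sum_{k\ne0}|\mathcal F\Psi(k)|\le CK^{d/2}\vartheta^K.$$

The function $(\mathcal F\Psi)^2$ has value $1$ and gradient $0$ at the origin. Everywhere,
$$|\mathcal F\Psi|^2\le|\mathcal F\Psi|,\qquad\frac\delta{2\pi}\big|\nabla(\mathcal F\Psi)^2\big|\le|\mathcal F\Psi|.$$
By Poisson summation, both left sides in (3.5) are at most $\Sigma$. It remains to take $K=\lceil C(r+\log(1/\eta))\rceil$. □

**Proof of Theorem 3.4.** Put $w_k(x)=\delta^d\Phi(x/\varepsilon-t_k)$ and $\mathcal Qg(x)=\sum_kw_k(x)g(\varepsilon t_k)$. For a function $g$ depending on $U$, let $\|g\|_*=(\mathbf E_U\|g\|_p^p)^{1/p}$.

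By (3.5), $\sum_kw_k\le2$. For measurable $\Gamma\ge0$, Hölder's inequality and integration over $U$ give
$$\mathbf E_U\Big(\sum_kw_k(x)\Gamma(x,\varepsilon t_k)\Big)^p\le2^{p-1}\int\Phi(v)\,\Gamma(x,x-\varepsilon v)^p\,dv.\tag{6.18}$$
In particular, $\|\mathcal Qg\|_*\le2\|g\|_p$.

Take $g$ from (1.2), and let $\Gamma(x,y)=|g(y)-g(x)-(y-x)\cdot\nabla g(x)|$. Taylor's formula gives
$$\|\Gamma(\cdot,\cdot-\varepsilon v)\|_p\le C\varepsilon^2\|\nabla^2g\|_p,\qquad|v|\le1.$$
This also implies $\varepsilon\|\nabla g\|_p\le C(\|g\|_p+\varepsilon^2\|\nabla^2g\|_p)$. By (3.5) and (6.18),
$$\|\mathcal Qg-g\|_*\le\eta\|g\|_p+\eta\varepsilon\|\nabla g\|_p+C\varepsilon^2\|\nabla^2g\|_p.$$
Together with (1.2), these bounds give
$$\|\mathcal Qh-h\|_*\le3\|h-g\|_p+\|\mathcal Qg-g\|_*\le C(d,p)\big(\omega_2(h;\varepsilon)_p+\eta\|h\|_p\big).$$

Since $h\ge0$, we have $|\hat h_+-h|\le|\hat h-h|$. So, for fixed data,
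$$\|\mathcal Q\hat h_+-h\|_*\le2\|\hat h-h\|_p+\|\mathcal Qh-h\|_*.$$
Jensen's inequality in $U$, using $\gamma\le p$, and Minkowski's inequality in the data give (3.6). □

**Proof of Corollary 4.1.** The sum (2.1) is locally finite, with nonnegative $C^r$ terms. The overlap of the grid is comparable to $\delta^{-d}=O((\log N)^{d/2})$, so its nodes are evenly spread. The risk bound is (3.6). □

**Proof of Corollary 4.2.** Choose a set $\Omega$ of finite positive measure on which $h\ge h_0>0$. Let $T=N^\lambda$, where $\lambda>0$ satisfies $\lambda d<\alpha/2$ and $\lambda(d+s)<\beta s$.

By Markov's inequality, $\|\tilde h_N-h\|_p\le N^{-\alpha/2}$ with probability tending to one. On this event, Hölder's inequality gives
$$\frac1{|\Omega|}\int_\Omega\int_{B_T}|\tilde h_N(x+\varepsilon v)-h(x)|\,dv\,dx\le|\Omega|^{-1/p}|B_T|\big(N^{-\alpha/2}+\omega_1(h;TN^{-\beta})_p\big).$$
The right side tends to zero. So, for large $N$, the inner integral is at most $h_0$ at some $x\in\Omega$.

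The formula with nodes $t_k-x/\varepsilon$ and weights $c_k/h(x)$ then forms a $T$-accurate pair with $\Phi$. Translation changes neither the overlap nor the hypotheses on the nodes, and $\log T=\lambda\log N$.

Statement (A) is now (3.2). In the other cases we may assume $m\le(\log N)^d$, so that $\log(8m)\le C\log\log N$. Then (B) follows from (3.1) with $\delta=m^{-1/2}$ and $n=n_0$, (C) from (3.4), and (D) from (3.3). □

## 7 Concluding remarks

- For arbitrary nodes, we have shown only that the optimal exponent of $\log N$ lies between $(d-1)/2$ and $d/2$. A formula with a smaller exponent than $d/2$ would have to have clustered nodes. In even dimension it could not have a bounded period.
- For evenly spread nodes in the plane, and for the periodic sets of Theorem 3.2, our upper and lower bounds differ by a power of $\log\log N$.
- The lower bounds concern the sums (2.2). They do not cover signed weights, kernels that vary from node to node, or estimators normalized by dividing by $\Phi*\mu$.
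- The overlap counts evaluations of $\hat h$. It does not include the cost of tabulating the kernel (5.1), which is independent of the data.

## References

[B] J. Beck. On a lattice-point problem of H. Steinhaus. *Studia Sci. Math. Hungar.* 24 (1989), 263–268.

[CP] R. Cranley, T.N.L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.* 13 (1976), 904–914.

[D] H. Davenport. *Multiplicative Number Theory.* 3rd ed., Springer, 2000.

[DMP] L. Dechevsky, B. MacGibbon, S. Penev. Numerical methods for asymptotically minimax non-parametric function estimation with positivity constraints I. Preprint, 1998.

[GSW] L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. arXiv:1904.05468.

[IR] A. Iosevich, M. Rudnev. On distance measures for well-distributed sets. arXiv:math/0601501.

[JS] H. Johnen, K. Scherer. On the equivalence of the K-functional and moduli of continuity and some applications. Lecture Notes in Math. 571, Springer (1977), 119–140.

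[K] M.N. Kolountzakis. A problem of Steinhaus: can all placements of a planar set contain exactly one lattice point? In: *Analytic Number Theory*, Vol. 2, Birkhäuser, 1996.

[KP] M.N. Kolountzakis, E. Papageorgiou. Functions tiling with several lattices. arXiv:2106.11701.

[KW] M.N. Kolountzakis, T. Wolff. On the Steinhaus tiling problem. *Mathematika* 46 (1999), 253–280.

[LMS] F. Lanzara, V. Maz'ya, G. Schmidt. Approximate approximations from scattered data. *J. Approx. Theory* 145 (2007), 141–170.

[ML] S. Matej, R.M. Lewitt. Practical considerations for 3-D image reconstruction using spherically symmetric volume elements. *IEEE Trans. Med. Imaging* 15 (1996), 68–78.

[Ma] P. Mattila. Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets. *Mathematika* 34 (1987), 207–228.

[MS] V. Maz'ya, G. Schmidt. *Approximate Approximations.* Amer. Math. Soc., 2007.

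[Mo] H.L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* Amer. Math. Soc., 1994.

[O1] OpenAI. The Falconer distance conjecture in all dimensions. Preprint, github.com/openai/math, 2026.

[O2] OpenAI. The higher-dimensional Erdős distinct-distances conjecture. Preprint, github.com/openai/math, 2026.

[T] H. Triebel. *Theory of Function Spaces.* Birkhäuser, 1983.

[W] Z. Wu. Compactly supported radial functions and the Strang–Fix condition. *Appl. Math. Comput.* 84 (1997), 115–124.
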